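\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\noindent\textit{#1.} }{\ \hfill\rule{0.3em}{0.5em}\medskip}
\numberwithin{equation}{section}
\def\E{{\rm E}}
\def\M{{\cal M}}
\def\G{{\cal G}}
\def\J{{\cal J}}
\def\HH{{\cal H}}

\begin{document}

\title{Multi-Armed Bandit Processes under Machine Restrictions:\\ Indices Are Optimal Exactly on Regenerative Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies multi-armed bandit processes in which the discounting and the restrictions on switches belong to the machine shared by the arms. The machine has its own filtration, a random set of times at which switches are permitted, and a random lifetime, which can represent a general discount function, a random interest rate or breakdowns. We prove that some index identifies an optimal arm in every bandit if and only if the machine is regenerative, in which case the Gittins index does so. On every other machine, the optimal first choice can be overturned merely by adding copies of the rejected arm. In integer time this already happens for finite Markov chains. The failure can be complete: for every $\varepsilon>0$ there is a deterministic set of switching dates, with geometric discounting, on which no index rule guarantees a fraction $\varepsilon$ of the optimal value.
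\end{abstract}

\section{Introduction}

In a multi-armed bandit (MAB) process, one machine is allocated over time among independent arms, each of which evolves and earns rewards only while it is operated. The theorem of Gittins and Jones (1974) says that the arms can be assessed separately: each has an index, and an arm of largest index is an optimal choice. This paper asks what must be true of the machine for such a theorem to hold.

The theorem is known under very weak assumptions on the \textit{arms}. Whittle (1980) proved it by means of a retirement option, and El Karoui and Karatzas (1994) and Kaspi and Mandelbaum (1998) treated general arms in continuous time. Cowan and Katehakis (2015) allowed each arm its own commitment periods and depreciation. Bao, Cai and Wu (2018) unified the discrete and continuous theories by attaching to each arm a random set of operation times at which it may be left. Poisson and renewal decision times were studied by P\'erez and Yamazaki (2023) and Noba et al.\ (2026). In all these models the restrictions can be regarded as running on the private clock of an arm.

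Many restrictions, however, run on the clock of the \textit{machine}. A committee meets on given dates, and a plant cannot be reset during a night shift, whichever project is under way. The leading example of Bao et al.\ (2018) is an unreliable machine (see also Glazebrook, 1984), which they bring into their framework by assigning each repair to the job in process. Yet the age of a machine is passed on from one job to the next. It is therefore natural to ask when this assignment is legitimate, and whether an index that also takes account of the state of the machine could work when it is not.

A small example shows what can go wrong. Let the discount factor be $1/2$ and permit switches at every integer date except $2$. Arm $A$ pays $5$ in its first period of operation, arm $B$ pays $18$ in its second, and neither pays anything else. Starting with $B$ yields at best $9+5/8$, and starting with $A$ yields at best $5+18/4$, so $B$ is strictly better. Now add a second copy of $A$. Starting with $B$ yields at best $9+5/8+5/16<10$, whereas the order $A,B,A$ yields $5+18/4+5/8>10$. No index can account for both decisions.

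The earlier converses closest to ours concern deterministic discounting with no restriction on the machine. Berry and Fristedt (1985, Section 6.2) showed that, among regular discount sequences, only the geometric ones make the break-even index optimal for all Bernoulli bandits. Rothkopf and Smith (1984) showed that linear and exponential delay costs are the only ones that admit priority indices for sequencing deterministic jobs; see also Gittins et al.\ (2011, Chapter 3). The notion of an arbitrary index used below follows Banks and Sundaram (1994), who ruled out such indices under switching costs.

The contributions of this paper are as follows.
\begin{enumerate}
\item[(1)] We characterize the machines that admit an optimal index. They are the regenerative ones, that is, those that start afresh in law at every permitted switching time (Theorem \ref{main}). The switching set may be discrete, continuous or fractal, and may depend on the discounting in any way. No Markov or stationarity assumption is made on the machine.
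\item[(2)] On every other machine we produce a reversal like the one above, at time zero, however late the lack of regeneration occurs. Nonpreemptive jobs suffice in general, and unrestricted finite Markov chains suffice in integer time (Theorem \ref{integer}).
\item[(3)] We show that restrictions on the machine can also destroy approximate optimality. Even with geometric discounting and deterministic switching dates, index rules guarantee no positive fraction of the optimal value (Theorem \ref{loss}).
\end{enumerate}
The sufficiency of regeneration is proved by adapting the argument of Whittle (1980). The main new points are its necessity and the size of the loss.

Section \ref{model} formulates the model. Section \ref{single} constructs the index of one arm, and Section \ref{alloc} proves the index theorem on regenerative machines. Section \ref{necessity} proves the converse, Section \ref{size} examines the loss of index rules, and Section \ref{concl} concludes.

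\section{Model Specification}\label{model}

A bandit consists of a machine and $d$ arms. They are mutually independent and are defined on a product space.

\begin{enumerate}
\item \textbf{Machine.} The machine has a filtration $\G=\{\G_t\}$ satisfying the usual conditions, with $\G_0$ trivial. Its \textit{lifetime} is a $\G$-stopping time $\zeta>0$ with $\mu:=\E\zeta<\infty$.

\item \textbf{Restrictions.} Switches are permitted on a $\G$-progressive set $\M\subset[0,\zeta)$ containing $0$. With $\inf\emptyset=\infty$, write
\[
H(t)=\inf(\M\cap[t,\infty)),\qquad H^+(t)=\inf(\M\cap(t,\infty)),\qquad L=\sup\M .
\]
We assume that $\M$ is closed under decreasing limits, and that a point of $\M$ isolated from the right is also isolated from the left. Equivalently, $\M$ consists of $0$ and the finite values of $H^+$. A \textit{feasible time} is a $\G$-stopping time with values in $\M\cup\{\infty\}$.

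\item \textbf{Arms.} Arm $k$ is a right-continuous strong Markov process with Borel transition function, usual filtration ${\cal F}^k$ and a fixed initial state. Its state space is any Lusin space, and its state includes its operation time. The reward rate $X^k_s$ at operation time $s$ is a bounded nonnegative Borel function of the state. The arm may be left only when its state lies in a given Borel set. The corresponding set $\M^k$ of operation times contains $0$ and is a locally finite union of closed intervals, possibly degenerate. The arm is \textit{unrestricted} if $\M^k=[0,\infty)$.

\item \textbf{Policies.} A policy has decision times $0=t_0,t_1,\dots$, strictly increasing while finite and tending to $\infty$, and operates one arm $k_i$ on $[t_i,t_{i+1})$. Let $T^k(t)$ be the time given to arm $k$ before $t$. A finite $t_{i+1}$ must satisfy $t_{i+1}\in\M$ and $T^{k_i}(t_{i+1})\in\M^{k_i}$. Decisions are nonanticipating:
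\[
\{t_i\le t,\ T^1(t_i)\le s_1,\dots,T^d(t_i)\le s_d,\ k_i=k\}\in\G_t\vee{\cal F}^1_{s_1}\vee\dots\vee{\cal F}^d_{s_d}.
\]

\item \textbf{Objective.} The value of a policy is
\[
\sum_{k=1}^d\E\int_0^\zeta X^k_{T^k(t)}\,dT^k(t).
\]
Let $V$ be its supremum over all policies and $V_k$ its supremum over those with $k_0=k$. Arm $k$ is an \textit{optimal first choice} if $V_k=V$.
\end{enumerate}

\begin{definition}
The machine is regenerative if, for every feasible time $\sigma$, the conditional law of
\[
\big(\zeta-\sigma,\ \{H^+(\sigma+t)-\sigma\}_{t\ge0}\big)
\]
given $\G_\sigma$ is, on $\{\sigma<\infty\}$, the law of $(\zeta,H^+)$.
\end{definition}

Some comments on the scope of the model are in order.
\begin{enumerate}[(a)]
\item The lifetime represents discounting. Let $D$ be an adapted, nonincreasing, right-continuous discount process with $D_0=1$ and $\E\int_0^\infty D_t\,dt<\infty$. Put $\zeta=\inf\{t:D_t\le U\}$, where $U$ is an independent uniform variable, and enlarge $\G$ progressively by $\zeta$. The objective is then the expected reward discounted by $D$.
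\item For an unreliable machine, let $t$ count processing time, let $\Lambda_t$ be the total repair time incurred by then, and take $D_t=e^{-\beta(t+\Lambda_t)}$.
\item The assumption on $\M$ says that it has the form of the range of a right-continuous increasing process, as is customary for regenerative sets (Maisonneuve, 1974). It allows discrete sets of review dates, unions of windows $[a,b)$ and ranges of subordinators. It excludes a switch at the very instant a window closes.
\item If $\zeta$ is exponential, generates $\G$, and $\M=[0,\zeta)$, only the private restrictions $\M^k$ remain, as in Bao et al.\ (2018). Other regenerative machines are obtained by intersecting $[0,\zeta)$ with an independent renewal sequence or range of a subordinator, with the natural filtration.
\end{enumerate}

\section{Gittins Indices for a Single Arm}\label{single}

Fix an arm and suppress its identifier. Start it together with the machine, from a state $y$ in which it may be left. Let $\J$ be the set of times at which both the arm and the machine permit a switch. Below, $\tau$ ranges over the stopping times of their joint filtration with values in $\J\cup\{\infty\}$.

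\begin{definition}
The Gittins index of the arm in state $y$ is
\[
\gamma(y)=\sup_{\tau>0}\frac{\E_y\int_0^{\tau\wedge\zeta}X_u\,du}{\E_y[\tau\wedge\zeta]} .
\]
\end{definition}

For the rest of this section the machine is regenerative. We show that the index, although defined on a new machine, remains valid at every later decision time.

\subsection{The retirement problem}

\begin{lemma}\label{restart}
Let $\sigma$ be a decision time of a policy and $\HH$ the information available at $\sigma$. Given $\HH$, on $\{\sigma<\infty\}$, the shifted pair $(\zeta,\M)$ has its original law and is independent of the future of the arm, which is Markov from its current state.
\end{lemma}

\begin{proof}
If the paths of all arms are held fixed, then $\sigma$ is a feasible time and the events of $\HH$ become events of $\G_\sigma$. By Fubini's theorem, the shifted pair has its original law given $\HH$ and the entire paths of the arms. If instead the machine and the other arms are held fixed, then $T(\sigma)$ is a stopping time of the arm, and the strong Markov property applies.
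\end{proof}

Put $R(\tau)=\mu^{-1}\int_0^{\tau\wedge\zeta}X_u\,du$ and, for $m\ge0$,
\[
\Phi(y,m)=\sup_\tau\E_y\big[R(\tau)+mI_{\{\tau<\infty\}}\big].
\]
By Lemma \ref{restart}, $\mu=\E[\tau\wedge\zeta]+\mu\Pr(\tau<\infty)$. Hence
\[
\Phi(y,m)=m+\mu^{-1}\sup_\tau\E_y\int_0^{\tau\wedge\zeta}(X_u-m)\,du .
\]
Thus $\Phi(y,\cdot)$ is convex, has slopes in $[0,1]$, and equals $m$ exactly when $m\ge\gamma(y)$. Its right derivative is therefore the distribution function of a random variable $\Gamma(y)$ with
\begin{equation}\label{Gamma}
0\le\Gamma(y)\le\gamma(y),\qquad \Phi(y,m)=\E[\Gamma(y)\vee m].
\end{equation}

\subsection{Discrete approximation}

Call an operation time an \textit{$n$-mark} if it is a multiple of $2^{-n}$ or an endpoint of one of the intervals on which the arm may be left. Let $\J_n$ consist of $0$ and, for each future $n$-mark, the first point of $\J$ at or after that mark. These sets are finite and increase with $n$.

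From a point of $\J_n$, the next one is determined by the shifted machine and the future of the arm. By Lemma \ref{restart}, the states at the points of $\J_n$, with the rewards in between, form a time-homogeneous Markov reward chain, killed when no further point exists. Let $\Phi_n,\gamma_n,\Gamma_n$ be defined as above with $\J_n$ in place of $\J$. Then \eqref{Gamma} holds for them too. By discrete-time optimal stopping, $\Phi_n$ is measurable and
\begin{equation}\label{bellman}
\Phi_n(y,m)=m\vee C_n(y,m),\qquad C_n(y,m):=\E_y\big[R(\rho)+I_{\{\rho<\infty\}}\Phi_n(y_\rho,m)\big],
\end{equation}
where $\rho$ is the first positive point of $\J_n$ and $y_\rho$ is the state there. Moreover, $\Phi_n$ is the optimal value in every filtration in which the chain is Markov, and it is attained by stopping when $\Phi_n=m$. Since $C_n$ is nonnegative and continuous in $m$,
\begin{equation}\label{cont}
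\Phi_n(y,m)=C_n(y,m)\quad\hbox{for }0\le m\le\gamma_n(y).
\end{equation}

\begin{lemma}\label{super}
We have $\Phi_n\uparrow\Phi$ and $\gamma_n\uparrow\gamma$. Suppose that, at a decision time with information $\HH$, a policy selects the arm in state $y$ and operates it for a time $\tau$. Then, with time measured from that decision,
\begin{equation}\label{dp}
\E\big[R(\tau)+I_{\{\tau<\infty\}}\Phi(y_\tau,m)\,\big|\,\HH\big]\le\Phi(y,m).
\end{equation}
\end{lemma}

\begin{proof}
Let $\tau_n$ be the first point of $\J_n\cup\{\infty\}$ at or after $\tau$. We claim that $\tau_n\to\tau$. This is clear if $\tau\in\{0,\infty\}$, if $\tau$ is a limit from the right of points of $\J$, or if the arm is at an endpoint of one of its intervals. In the remaining case, $\tau$ is isolated from the right in the shifted set $\M$. It is then also isolated from the left, so $\tau\in\J_n$ for large $n$.

Put $\Phi_\infty=\lim_n\Phi_n$. By dominated convergence,
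\begin{equation}\label{pre}
\E\big[R(\tau)+mI_{\{\tau<\infty\}}\,\big|\,\HH\big]
=\lim_n\E\big[R(\tau_n)+mI_{\{\tau_n<\infty\}}\,\big|\,\HH\big]\le\Phi_\infty(y,m).
\end{equation}
Applied at time zero, this gives $\Phi=\Phi_\infty$. If $m<\gamma$, then $\Phi_n>m$ for large $n$, so $\gamma_n\uparrow\gamma$. Finally, prolong $\tau$ by the optimal rule for $\Phi_n(y_\tau,m)$, apply \eqref{pre} to the prolonged time, and let $n\to\infty$. This proves \eqref{dp}.
\end{proof}

\section{Optimal Allocation on Regenerative Machines}\label{alloc}

We restore the identifiers of the arms. The \textit{$n$-th index policy} selects an arm with the largest $\gamma^k_n$, operates it until the next point of its set $\J_n$, and repeats.

\begin{theorem}\label{suff}
Let the machine be regenerative and let the arms start in states $y^1,\dots,y^d$. Then
\begin{equation}\label{value}
V=\mu\int_0^\infty\Big(1-\prod_{k=1}^d\frac{\partial^+\Phi^k(y^k,m)}{\partial m}\Big)\,dm .
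\end{equation}
Every arm of largest Gittins index is an optimal first choice, and the values of the $n$-th index policies converge to $V$. If $\M$ is almost surely finite, or if no $\M^k$ has an accumulation point, it is optimal to select an arm of largest Gittins index at every opportunity.
\end{theorem}

\begin{proof}
Take the $\Gamma^k(y^k)$ independent and put $W=\E\max_k\Gamma^k(y^k)$, a bounded function of the states. The right side of \eqref{value} is $\mu W$. With $\Theta^k=\max_{j\ne k}\Gamma^j(y^j)$, taken to be $0$ if $d=1$, equation \eqref{Gamma} gives
\[
W=\E\,\Phi^k(y^k,\Theta^k)\quad\hbox{for every }k.
\]
The law of $\Theta^k$ does not change while arm $k$ is operated. Integrate \eqref{dp} against this law. It follows that $\mu W$ at one decision time dominates the conditional expectation of the reward until the next one plus $\mu W$ there, where $W=0$ at an infinite decision time. Summing over the decisions gives $V\le\mu W$.

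Define $W_n$ and $\Theta^k_n$ from the $\Gamma^k_n$ in the same way. If arm $k$ has the largest $\gamma_n$, then $\Theta^k_n\le\gamma^k_n$, and \eqref{cont} gives $W_n=\E\,C^k_n(y^k,\Theta^k_n)$. So the corresponding relation for $W_n$ is an equality at each step of the $n$-th index policy. Each step passes a mark, so only finitely many steps start before $\zeta$. The policy therefore has value $\mu W_n$. Since the convex functions $\Phi^k_n$ converge to $\Phi^k$, their derivatives converge almost everywhere. Hence $\Gamma^k_n\to\Gamma^k$ in law and $W_n\to W$, which proves \eqref{value}. In the two discrete cases the same argument applies with $\J$ in place of $\J_n$.

Now let arm $k$ have the largest $\gamma$. Operate it until the first positive point of $\J_n$, and then follow the $n$-th index policy. By \eqref{cont} and the monotonicity of $C^k_n$ in $m$,
\[
V_k\ge\mu\,\E\,C^k_n(y^k,\Theta^k_n)\ge\mu\,\E\,\Phi^k_n(y^k,\Theta^k_n\wedge\gamma^k_n).
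\]
The functions $\Phi^k_n(y^k,\cdot)$ are $1$-Lipschitz, so the right side tends to $\mu\,\E\,\Phi^k(y^k,\Theta^k\wedge\gamma^k)$. This equals $\mu W$ because $\Theta^k\le\gamma^k$.
\end{proof}

\begin{remark}
Formula \eqref{value} is what one would obtain by giving each arm an independent private copy of the machine. Thus, on a regenerative machine, the restrictions and the discounting may be assigned to the arms.
\end{remark}

\section{Necessity of Regeneration}\label{necessity}

An \textit{optimal index} for a given machine is any real function $I$ of the law of an arm such that, in every bandit, every arm with the largest value of $I$ is an optimal first choice. The function may depend on the machine in any way, and nothing is required after time zero. In particular, an optimal rule whose indices vary with the time and with the history of the machine would provide an optimal index.

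A \textit{job} of length $\xi\in(0,\infty]$, possibly random, is an arm with $\M^k=\{0\}\cup[\xi,\infty)$ that earns nothing after operation time $\xi$.

\begin{definition}
Two arms $A$ and $B$ form a reversal if $V_B>V_A$ in the bandit $\{A,B\}$, while $V_B<V$ in the bandit made of $B$ and $n$ independent copies of $A$, for some $n$.
\end{definition}

A random variable $\xi$ is \textit{memoryless at} a feasible time $\sigma$ if, on $\{\sigma<\infty\}$, the conditional law of $\xi-\sigma$ given $\G_\sigma$ is the law of $\xi$. We can now state the main result.

\begin{theorem}\label{main}
For any machine, the following statements are equivalent.
\begin{enumerate}[(a)]
\item The machine is regenerative.
\item The Gittins index is an optimal index.
\item There exists an optimal index.
\item No two jobs form a reversal.
\item Both $\zeta$ and $L$ are memoryless at every feasible time.
\end{enumerate}
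\end{theorem}

\begin{proof}
Theorem \ref{suff} shows that (a) implies (b), and (b) trivially implies (c). Under (c), the inequality $V_B>V_A$ in $\{A,B\}$ forces $I(B)>I(A)$. Then $B$ remains an optimal first choice when $A$ is copied, which is (d). Lemmas \ref{life} and \ref{last} below show that (d) implies (e), and Lemma \ref{regen} shows that (e) implies (a).
\end{proof}

\subsection{Memorylessness and regeneration}

\begin{lemma}\label{extend}
If $\xi\in\{\zeta,L\}$ is memoryless at $H(p)$ for every $p>0$, then it is memoryless at every feasible time.
\end{lemma}

\begin{proof}
Let $\sigma$ be feasible, and let $\sigma^n$ be the first of the times $H(j2^{-n})$, $j\ge0$, that is at least $\sigma$. A finite $\sigma$ is either a limit from the right of points of $\M$ or isolated from the left. In both cases $\sigma^n\to\sigma$. Let $S\in\G_\sigma$ and let $f$ be bounded and continuous. Splitting according to the first such $j$ gives
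\[
\E[f(\xi-\sigma^n);\,S,\ \sigma^n<\infty]=\E f(\xi)\,\Pr(S,\ \sigma^n<\infty).
\]
Let $n\to\infty$.
\end{proof}

\begin{lemma}\label{regen}
If $\zeta$ and $L$ are memoryless at every feasible time, the machine is regenerative.
\end{lemma}

\begin{proof}
Work on $\{\sigma<\infty\}$, where $\sigma$ is feasible. Let $\eta\ge0$ be $\G_\sigma$-measurable and put $\rho=H^+(\sigma+\eta)$. This is a feasible time, and $\{\rho<\infty\}=\{L-\sigma>\eta\}$. For $\lambda>0$ write
\[
\psi=\E[e^{-\lambda(\rho-\sigma)};\,\rho<\infty\mid\G_\sigma].
\]
Memorylessness at $\rho$, together with that of $\zeta$ at $\sigma$, gives
\begin{align*}
\E[e^{-\lambda(L-\sigma)};\,L-\sigma>\eta\mid\G_\sigma]&=\psi\,\E e^{-\lambda L},\\
\E[e^{-\lambda(\zeta-\sigma)};\,\rho=\infty\mid\G_\sigma]&=(1-\psi)\,\E e^{-\lambda\zeta}.
\end{align*}
Since $L$ is memoryless at $\sigma$, the left side of the first equation is a fixed function of $(\lambda,\eta)$. Therefore $\psi$ and the left side of the second equation are fixed functions of $(\lambda,\eta)$ too. By uniqueness of Laplace transforms, the conditional law of $\rho-\sigma$, and that of $\zeta-\sigma$ on $\{\rho=\infty\}$, are given by kernels in $\eta$ that do not depend on $\sigma$.

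Now fix $0\le u_1<\dots<u_r$, and put $\rho_0=\sigma$ and $\rho_j=H^+(\sigma+u_j)$. If $\rho_{j-1}>\sigma+u_j$, then $\rho_j=\rho_{j-1}$. Otherwise the kernels apply at $\rho_{j-1}$, with $\eta=\sigma+u_j-\rho_{j-1}$. Finally, on $\{\rho_r<\infty\}$, the variable $\zeta-\rho_r$ has the law of $\zeta$ given $\G_{\rho_r}$. By successive conditioning, the law of $(\zeta-\sigma,\rho_1-\sigma,\dots,\rho_r-\sigma)$ given $\G_\sigma$ is nonrandom and is the same for all $\sigma$, including $\sigma=0$.
\end{proof}

\subsection{Construction of reversals}

Jobs are run \textit{back to back} if a job of length $\xi$ started at $\sigma$ is followed by a new job at $H(\sigma+\xi)$. The next lemma lets us find reversals without solving any control problem in full.

\begin{lemma}\label{back}
In a bandit made of a job $B$ and $n$ copies of a job $A$, the value $V_B$ is attained by running $B$ and then the copies back to back.
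\end{lemma}

\begin{proof}
The copies are independent, identically distributed and unobserved until started. We may therefore assume that a policy starts them in the order of their labels. Since $H$ is nondecreasing, induction shows that no copy starts earlier than it does in the back-to-back schedule. A job started at $\sigma$ earns $\int_0^{(\zeta-\sigma)^+}X_u\,du$, which is nonincreasing in $\sigma$.
\end{proof}

For $n=1$ the lemma gives both $V_A$ and $V_B$. In the next two proofs we fix $p>0$ and put
\[
\sigma_0=0,\qquad \sigma_{i+1}=H(\sigma_i+p).
\]
Positions in a schedule are numbered from $0$, and $\nu$ denotes a bounded stopping time of the discrete filtration $\{\G_{\sigma_i}\}$.

\begin{lemma}\label{life}
If no two jobs form a reversal, then $\zeta$ is memoryless at every feasible time.
\end{lemma}

\begin{proof}
For $\lambda,w>0$ and $\varepsilon\in(0,1)$, consider the following job. It pays at rate $w\lambda e^{-\lambda u}$ at operation times $u<p$. At time $p$ it ends with probability $1-\varepsilon$. Otherwise it never ends and pays at rate $w\lambda e^{-\lambda u}/\varepsilon$. Given the machine, its expected reward when started at $\sigma_i$ is $wY_i^\lambda$, where
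\[
Y_i^\lambda=1-e^{-\lambda(\zeta-\sigma_i)^+}.
\]
Let $A$ and $B$ be two such jobs with parameters $(\lambda,w)$ and $(\lambda',w')$ and the same $\varepsilon$. Put $h_i=w'Y_i^{\lambda'}-wY_i^\lambda$. Run $B$ and $n$ copies of $A$ back to back, with $B$ in position $\nu\le n$. As $\varepsilon\to0$, the value of this schedule tends to
\begin{equation}\label{limit}
w\sum_{i=0}^n\E Y_i^\lambda+\E h_\nu .
\end{equation}
By Lemma \ref{back}, the inequalities $\E h_1<\E h_0<\E h_\nu$ would give a reversal for small $\varepsilon$. Hence
\begin{equation}\label{imp}
\E h_0>\E h_1\quad\Longrightarrow\quad\E h_0\ge\E h_\nu\ \hbox{ for all }\nu.
\end{equation}

The number $\delta_\lambda=\E[Y_0^\lambda-Y_1^\lambda]$ is positive, since $\sigma_1\ge p$ and $0<\zeta<\infty$. Take $w=1/\delta_\lambda$ and let $w'\downarrow1/\delta_{\lambda'}$ in \eqref{imp}. This gives $\E h_0\ge\E h_\nu$ for
\[
h_i=Y_i^{\lambda'}/\delta_{\lambda'}-Y_i^\lambda/\delta_\lambda .
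\]
Interchanging $\lambda$ and $\lambda'$ changes the sign of $h$, so $\E h_0=\E h_\nu$ for all $\nu$.

For $S\in\G_{\sigma_i}$ and $n>i$, compare $\nu\equiv n$ with the time equal to $i$ on $S$ and to $n$ off $S$. We get $\E[h_i;S]=\E[h_n;S]$, which tends to $0$ because $\sigma_n\ge np$. Thus $\E[Y_i^\lambda\mid\G_{\sigma_i}]/\delta_\lambda$ does not depend on $\lambda$. Dividing by the same quantity for $i=0$, we find that
\[
\E[Y_i^\lambda\mid\G_{\sigma_i}]\big/\E Y_0^\lambda
\]
does not depend on $\lambda$ either. On $\{\sigma_i<\infty\}$ it tends to $1$ as $\lambda\to\infty$, so it equals $1$ there. Hence $\zeta$ is memoryless at every $\sigma_i$. Since $\sigma_1=H(p)$ and $p$ is arbitrary, Lemma \ref{extend} completes the proof.
\end{proof}

Under ordinary exponential discounting Lemma \ref{life} says nothing about $\M$. The switching set is detected by perturbing the lengths of the jobs.

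\begin{lemma}\label{last}
If no two jobs form a reversal, then $L$ is memoryless at every feasible time.
\end{lemma}

\begin{proof}
For $q>0$ write
\[
b_i(q)=\Pr\big(H(\sigma_i+q)<\infty\mid\G_{\sigma_i}\big),\qquad b(q)=b_0(q).
\]
We have $b(p)<1$. Otherwise, by Lemma \ref{life}, $\zeta-H(p)\le\zeta-p$ would have the law of $\zeta$.

Fix $q$ and consider jobs that pay at a constant rate at operation times in $[0,p\wedge q)$ and nothing afterwards. By Lemma \ref{life}, the conditional expected reward of such a job is the same at every finite feasible starting time. Call this amount its weight. For real $c$ and small $\varepsilon>0$, define two jobs:
\begin{itemize}
\item $P$ has weight $1+c\varepsilon$ and length $p$;
\item $Q$ has weight $1$, and its length is $q$ with probability $\varepsilon$ and $p$ otherwise.
\end{itemize}
Let $N_r(t)$ be the number of finite starting times when $r$ jobs of length $p$ are run back to back from $t$, so that $N_0=0$ and $N_r(\infty)=0$. Put
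\[
h_{i,n}=N_{n-i}\big(H(\sigma_i+q)\big)-N_{n-i}(\sigma_{i+1})-cI_{\{\sigma_i<\infty\}} .
\]
Run $n+1$ jobs back to back, giving the positions in a set $\Pi$ to copies of $Q$ and the others to copies of $P$. Here $\Pi$ is either $\{\nu\}$ or its complement in $\{0,\dots,n\}$. Once an exceptional length has occurred, run the remaining jobs in any order. Two exceptional lengths occur with probability $O(\varepsilon^2)$, and the two weights differ by $O(\varepsilon)$. The value of the schedule is therefore
\begin{equation}\label{expand}
(1+c\varepsilon)\,\E N_{n+1}(0)+\varepsilon\,\E\sum_{i\in\Pi}h_{i,n}+O(\varepsilon^2).
\end{equation}

In the bandit $\{P,Q\}$, Lemma \ref{back} and \eqref{expand} give
\[
V_Q-V_P=\varepsilon\big(1-b(p)\big)(c^*-c)+O(\varepsilon^2),\qquad c^*:=\frac{b(q)-b(p)}{1-b(p)} .
\]
If $c<c^*$, then $Q$ is strictly preferred for small $\varepsilon$. It must remain optimal when $P$ is copied, so $\E h_{0,n}\ge\E h_{\nu,n}$. If $c>c^*$, then $P$ is strictly preferred. It must remain optimal when $Q$ is copied, so $\E h_{0,n}\le\E h_{\nu,n}$. By continuity, at $c=c^*$ we have $\E h_{0,n}=\E h_{\nu,n}$ for all $\nu\le n$.

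Take $n=i+1$ and let $\nu$ take the values $i$ and $i+1$. Then $\E[h_{i,i+1}-h_{i+1,i+1}\mid\G_{\sigma_i}]=0$. On $\{\sigma_i<\infty\}$ this reads $b_i(q)-b_i(p)=c^*(1-b_i(p))$, or equivalently
\[
1-b_i(q)=\big(1-b(q)\big)\,\frac{1-b_i(p)}{1-b(p)} .
\]
As $q\to\infty$, both $b_i(q)$ and $b(q)$ tend to $0$. The fraction therefore equals $1$, and $b_i(q)=b(q)$ for every $q$. Since
\[
\{L>t\}\subset\{H(t)<\infty\}\subset\{L\ge t\},
\]
it follows that $L$ is memoryless at every $\sigma_i$. Apply Lemma \ref{extend} as before.
\end{proof}

\subsection{Two applications and the integer-time case}

\begin{corollary}\hfill
\begin{enumerate}[(i)]
\item Let the discount function $D$ and the set $S$ of switching dates be deterministic, with $D>0$ on $S$. An optimal index exists exactly in the following cases: $S=\{0\}$; $S=\{0,\delta,2\delta,\dots\}$ and $D(t+\delta)=D(\delta)D(t)$ for all $t$; or $S=[0,\infty)$ and $D$ is exponential.
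\item Let an unreliable machine have i.i.d.\ positive up-times and, independently, i.i.d.\ positive repair times, all finite. Let the interest rate be $\beta>0$, let the machine be observed through its own history, and permit switches at all processing times. An optimal index exists if and only if the up-times are exponential.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Regeneration means that $D(t+u)=D(t)D(u)$ and $(S-t)\cap[0,\infty)=S$ for all $t\in S$ and $u\ge0$. The second condition makes $S$ the nonnegative part of a subgroup of $\mathbb R$. Since $S$ is closed under decreasing limits, only the three listed cases are possible, and each is regenerative.

(ii) With exponential up-times, $-\log D$ is a subordinator, and the machine is regenerative. Conversely, regeneration makes $\zeta$ exponential. Let $z\in(0,1)$ be the expected discount over one repair and $K_t$ the number of breakdowns by processing time $t$. Since $\Pr(\zeta>t)=e^{-\beta t}\E z^{K_t}$, we get $\E z^{K_t}=e^{-ct}$ for some $c>0$. If $f$ is the Laplace transform of an up-time, then
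\[
\frac{1-f(s)}{s(1-zf(s))}=\frac1{s+c}.
\]
Hence $f(s)=c/(c+(1-z)s)$, which is the transform of an exponential law.
\end{proof}

In continuous time, an unrestricted arm may be abandoned arbitrarily soon, so the first choice need not matter. This is why the reversals above use jobs. In integer time the private restrictions can be dropped.

\begin{theorem}\label{integer}
Suppose that $\zeta$ and the points of $\M$ are integers. If the machine is not regenerative, there is a reversal formed by two unrestricted arms that are finite Markov chains in integer time.
\end{theorem}

\begin{proof}
Suppose that there is no such reversal. We repeat the proofs of Lemmas \ref{life} and \ref{last} with $p=1$. The $\sigma_i$ then enumerate $\M$, so memorylessness at all the $\sigma_i$ gives memorylessness at every feasible time.

For Lemma \ref{life}, put $z=e^{-\lambda}$ and use a chain with three states. The initial state pays $w(1-z)$ and leads with probability $\varepsilon z$ to a high state. The high state pays $w(1-z)/\varepsilon$ and is retained with probability $z$. All other transitions lead to an absorbing state that pays nothing. The expected reward in the first $x$ periods is $w(1-z^x)$. The arm started in position $i$ earns no more than it would under uninterrupted operation from $\sigma_i$. Hence \eqref{limit} with $\nu=0$ bounds $V_B$ from above, and \eqref{limit} with $\nu=n=1$ bounds $V_A$ in $\{A,B\}$. On the other hand, \eqref{limit} is the limiting value of the schedule that stays forever with the first arm to enter its high state. So \eqref{imp} holds, and $\zeta$ is memoryless as before.

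If $\M=\{0\}$ almost surely, the machine is regenerative. Assume therefore that $b(1)>0$, and put $a(t)=\Pr(\zeta>t)$. Memorylessness at $\sigma_i$ and $\sigma_{i+1}$ gives $a(t)\ge b_i(1)a(t-1)$ for integers $t\ge1$. Consequently $a(t)>0$ for all $t$, and
\[
b_i(1)\le\theta:=\inf_{t\ge1}\frac{a(t)}{a(t-1)}<1 .
\]

For Lemma \ref{last}, fix $n$ and an integer $q\ge2$. Let $P$ pay $1+c\varepsilon\in(0,2)$ in its first period and nothing afterwards. We enforce the length of $Q$ by a deposit $Z$. In its first period $Q$ pays $1-\varepsilon Z$. With probability $\varepsilon$ it then moves along a deterministic string of states and pays a refund $Z/a(q-1)$ in its $q$-th period. It pays nothing else. Under uninterrupted operation the expected refund is $\varepsilon Z$, so $Q$ has weight $1$.

Suppose that a policy interrupts a copy of $Q$ for the first time, when $r\le q-2$ further periods precede the period of its refund. Without the interruption, the conditional expected refund would be $Za(r)/a(q-1)\ge Z$. The arm can be resumed only at a later point of $\M$, which exists with conditional probability at most $\theta$. By memorylessness at the time of resumption, the expected refund falls by at least $(1-\theta)Z$. The weights of all the arms add up to at most $2(n+1)$. Thus, for $Z>2(n+1)/(1-\theta)$, no interruption is profitable, and all first-choice values equal those of the jobs $P$ and $Q$ in Lemma \ref{last}.

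Adding $Z$ to the reward in every state of every arm makes the rewards nonnegative and raises the value of each policy by $Z\mu$. The proof of Lemma \ref{last} now shows that $L$ is memoryless. By Lemma \ref{regen}, the machine is regenerative.
\end{proof}

\section{The Loss of Index Rules}\label{size}

The reversals above may have small margins, so one might hope that a good index is always nearly optimal. This is false even in the most classical setting. Let time be integer, let the discount factor be $\alpha$, and permit switches on a deterministic set $S$ of dates. An \textit{index rule} assigns a number to each triple consisting of a date, a Markov reward chain and a state of that chain. At each date in $S$ it selects an arm with the largest number, breaking ties by the order in which the arms are listed. The rule may depend on $\alpha$ and $S$.

\begin{theorem}\label{loss}
For every $\varepsilon>0$ there are $\alpha\in(0,1)$ and a finite set $S$ with the following property. For every index rule there is a bandit of unrestricted finite Markov chains, with nonnegative rewards and $V>0$, on which the rule earns at most $\varepsilon V$.
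\end{theorem}

The construction uses many arms that look equally good in isolation but compete for the same future slots. Decoys of this kind also appear in lower bounds for allocation without interaction (Dobzinski, Nisan and Oren, 2014). We use the following inequality of McDiarmid (1989). If $f$ is a function of $s$ independent variables and changes by at most $1$ when one variable is changed, then each of $\Pr(f-\E f\ge x)$ and $\Pr(f-\E f\le-x)$ is at most $e^{-2x^2/s}$ for $x\ge0$.

\medskip
\begin{proof}
Fix an integer $w\ge\max(2,20/\varepsilon)$ and put
\[
s=\lceil6w^2\log w\rceil,\qquad K=ws,\qquad n=K2^K,\qquad N_j=2^{K-j}\quad(1\le j\le K).
\]
Identify the \textit{classes} $j=1,\dots,K$ with the pairs $(g,i)\in\{1,\dots,s\}\times\mathbb Z_w$.

\textit{Step 1: the machine.} The dates in $S$ are the starting dates of consecutive slots. Phase $0$ has $n$ slots of length $1$. For $j=1,\dots,K$, phase $j$ has $N_j$ slots of length $\ell_j$, where $\ell_j$ is one more than the date on which the phase starts. No switch is possible after the last slot has begun. Choose $\alpha$ so that the discount at the end of phase $K$ is at least $1/2$.

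\textit{Step 2: the arms.} There is one \textit{type} of arm for each $x\in\mathbb Z_w^s$. During its first period, an arm of type $x$ acquires at most one class. For each $g$, it acquires the class $j=(g,x_g)$ with probability $wN_j/n$. These probabilities add up to at most $1$. An arm of class $j$ pays $1/N_j$ in its $\ell_j$-th period of operation, and no other rewards are paid. Two bounds hold under every policy.
\begin{enumerate}[(i)]
\item Each class yields a total reward of at most $2$. Indeed, class $j$ cannot pay before phase $j$, each slot yields at most one payment, and $\sum_{i\ge j}N_i\le2N_j$.
\item Starting an arm of type $x$ contributes an expected reward of at most $w/n$ in each class $(g,x_g)$, and nothing in any other class.
\end{enumerate}

\textit{Step 3: the bandit.} For $u,v\in\mathbb Z_w^s$, call a type a \textit{decoy} if its Hamming distance from $u$ is at most $s/w$. The bandit contains $n$ copies of every type that is a decoy or one of the $w$ \textit{shifts} $v+(i,\dots,i)$. The arms are listed in lexicographic order of type.

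Each class belongs to exactly one shift. Consider the policy that starts $n/w$ copies of each shift in phase $0$ and completes arms of class $j$ in phase $j$. The number $B_j$ of such arms is binomial with mean $N_j$, so
\[
\E[B_j\wedge N_j]=N_j-\tfrac12\E|B_j-N_j|\ge N_j-\tfrac12\sqrt{N_j}\ge N_j/2 .
\]
Allowing for the discount, we obtain
\begin{equation}\label{opt}
V\ge K/4=ws/4\quad\hbox{for all }u,v.
\end{equation}

\textit{Step 4: the choice of $u$ and $v$.} Fix an index rule. At each date $t<n$ it induces a strict order on the types of unstarted arms, and this order does not depend on $u$ or $v$. Let $F_t$ consist of the $w^{s-3}$ highest types. Draw $u$ and $v$ uniformly, and let $f(u)$ be the Hamming distance from $u$ to $F_t$. Since $\Pr(f=0)=w^{-3}$, McDiarmid's inequality gives $\E f\le\sqrt{(3/2)s\log w}$. As $s/w\ge\sqrt{6s\log w}$, a second application gives
\[
\Pr(f>s/w)\le w^{-3}.
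\]
Also, some shift lies in $F_t$ with probability at most $w^{-2}$. Outside these two events, $F_t$ contains a decoy and no shift, so the highest type in the bandit is a decoy. Call $t$ \textit{exceptional} if the highest type is not a decoy. Since $w^{-3}+w^{-2}\le1/w$, we can fix $u$ and $v$ so that at most $n/w$ dates $t<n$ are exceptional.

\textit{Step 5: the value of the rule.} By (i), the $s$ classes $(g,u_g)$ yield at most $2s$. We bound the other classes by (ii). An unstarted copy of every type in the bandit is available throughout phase $0$. Hence any arm that the rule starts in this phase has the highest type. The nonexceptional dates contribute at most $n\cdot(s/w)\cdot(w/n)=s$. The exceptional dates contribute at most $(n/w)\cdot s\cdot(w/n)=s$. Fewer than $2^K$ arms are started after phase $0$, and they contribute at most $2^Ksw/n=1$. The rule therefore earns at most $5s$. By \eqref{opt}, this is at most $20V/w\le\varepsilon V$.
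\end{proof}

\section{Conclusions}\label{concl}

When the switching opportunities and the discounting are generated by the machine, an optimal index exists exactly when the machine is regenerative. This can be checked on two one-dimensional laws, those of the remaining lifetime and of the time to the last switching opportunity. On a regenerative machine the restrictions can be assigned to the individual arms, in the manner of Bao et al.\ (2018). On any other machine no redefinition of the index restores optimality, and on some machines every index rule can lose almost the whole value.

Several questions remain. We have assumed that the machine evolves independently of the arm in service, and that no switch is possible at the instant a window closes. Our policies make finitely many switches in finite time, so for continuous arms on a continuous switching set the optimum is obtained as a limit of index policies. Finally, Theorem \ref{loss} uses slots of very different lengths. We do not know the best guarantee of index rules when the lengths are comparable.

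\end{document}
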